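# On the Error Floor of Feasible Points in Dual Decomposition: A $\sqrt{\log m}$ Law Under Bounded Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ subsystems solve a consensus problem by dual decomposition, and that every message carries an error of norm at most $\varepsilon$. The feasible point obtained by averaging the local solutions then reaches only a neighborhood of the optimum. On a chain, the known radius of this neighborhood grows polynomially with $m$. We show that the true growth is $\sqrt{\ln m}$. For smooth, strongly convex objectives with condition number $\kappa$, the worst-case radius is $\varepsilon(\kappa-1)\sqrt{\ln m/\kappa}$ up to absolute constants. For $G$-Lipschitz, $\mu$-strongly convex objectives on a ball and small $\varepsilon$, it is $\sqrt{G\varepsilon\ln m/\mu}$ up to absolute constants. The upper bounds extend to every connected graph, apply to every iterate, and do not assume bounded multipliers. The lower bounds hold in fixed dimension and for every admissible stepsize rule, including diminishing ones.

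## I. Introduction

A basic task in networked control and learning is to solve
$$
\begin{array}{ll}\text{minimize}&\sum_{i=1}^m f_i(z)\\ \text{subject to}& z\in\mathcal Y,\end{array}\tag{1}
$$
where $\mathcal Y\subseteq\mathbb R^n$ is nonempty, closed and convex, and the $\mu$-strongly convex function $f_i:\mathbb R^n\to\mathbb R$ is known only to subsystem $i$. We denote the solution by $z^\star$.

In dual decomposition, each subsystem solves a priced local problem and sends the solution to its neighbors, and the prices are then adjusted. The mean $\tilde z^{(k)}$ of the local solutions at iteration $k$ is feasible for (1). If the messages are distorted, for example by quantization, then $\limsup_k|\tilde z^{(k)}-z^\star|$ can be positive. We call its worst-case value the *error floor*.

This paper asks: *if the accuracy of each message is fixed, how fast does the error floor grow with the network?*

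### A. Related Work

Our algorithm, error model and feasible point are those of Abeynanda, Weeraddana, Lanel and Fischione [1], who treat a constrained case and a smooth unconstrained case. Table I restates their bounds for the chain in our normalization. Their constrained bound concerns the best iterate, and it assumes that the multipliers stay within a distance $D$ of a dual solution. When the two halves of the chain pull in opposite directions and the initial multiplier is zero, $D$ can be of order $mG$.

**Table I.** Error floor on a chain of $m$ subsystems, up to absolute constants. In the constrained column, $\mathcal Y$ is a ball and the rates refer to a constant stepsize.

| | Constrained (Case 1) | Smooth (Case 2) |
|---|---|---|
| Upper bound in [1] | $\sqrt{D\varepsilon/\mu}$, best iterate, rate $k^{-1/4}$ | $\varepsilon\sqrt\kappa\,m$ |
| Upper bound here | $\sqrt{G\varepsilon\ln m/\mu}$, every iterate, rate $k^{-1/2}$ | $\varepsilon\frac{\kappa-1}{\sqrt\kappa}\sqrt{\ln m}$ |
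| Lower bound here | $\sqrt{G\varepsilon\ln m/\mu}$, small $\varepsilon$ | $\varepsilon\frac{\kappa-1}{\sqrt\kappa}\sqrt{\ln m}$ |

The inexact oracle theory of [2] shows that subproblem errors do not accumulate in *time averages* of gradient iterates. Related results for dual methods appear in [3], [4]. Our lower bounds show that errors do accumulate in the current feasible point. Without errors, the primal rate $k^{-1/2}$ is known [5].

When the $f_i$ are quadratics with Hessian $\mu I$, the algorithm reduces to the quantized averaging scheme of Frasca, Carli, Fagnani and Zampieri [6]. They bound the worst-case disagreement by a logarithm of the inverse spectral gap. In that setting the dynamics are linear and the feasible point is always exact.

Gupta, Balakrishnan and Ramdas [7] show that the worst-case path length of gradient descent on quadratics grows like the square root of the logarithm of the condition number. For linear dynamics, path length is the adjoint counterpart of error accumulation, so this is the closest precedent for our scaling. Their lower bound uses geometrically separated time scales, as does ours. Their argument is spectral and does not apply to general convex objectives or to constraints.

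Our upper bounds use a Moreau envelope whose parameter is the remaining time. A potential of this kind is used for stochastic gradient methods by Condat and Richtárik [8], who credit an observation of Grimmer and Shen. It is related to the moving reference point of Zamani and Glineur [9]. Here we combine it with the structure of message errors, which turns a logarithm of the horizon into a logarithm of the network size. Our lower bounds borrow the bounded complex products of Salem and Zygmund [10].

### B. Our Contribution

1. *Constrained problems:* We bound the error of every iterate, on every connected graph, without assuming bounded multipliers (Proposition 1). We also show that the inradius of $\mathcal Y$ is the critical error level for that assumption (Lemma 2).
2. *Smooth problems:* We prove geometric convergence to a neighborhood whose radius depends on the graph only through the square root of the logarithm of its condition number (Proposition 2).
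3. *Matching lower bounds:* On the chain, we attain both bounds up to absolute constants, in dimensions $3$ and $11$ (Propositions 3 and 4, Corollary 1).

### C. Notation

We write $|\cdot|$ for the Euclidean norm. For stacked vectors, including multipliers, we use the normalized inner product $\langle x,x'\rangle=x^{\mathsf T}x'/m$ and its norm $\|\cdot\|$. Gradients with respect to stacked vectors refer to this inner product. For $x=(x_1,\dots,x_m)$, let
$$\|x\|_1=\frac1m\sum_i|x_i|,\qquad \|x\|_\infty=\max_i|x_i|.$$
Thus $\|x\|\le\sqrt m\|x\|_1$ and $\|x\|_\infty\le\sqrt m\|x\|$. We put $\ln_+=\max\{\ln,0\}$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

### D. Organization of the Paper

Sections II and III describe the dual problem and the algorithm. Section IV proves the upper bounds, Section V presents the lower bounds, and Section VI concludes. The appendices contain standard dual estimates and the two constructions.

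## II. Dual Decomposition Applied to (1)

Let $W$ be the Laplacian of a connected graph on $m\ge2$ subsystems. Let $\sigma$ and $\sigma_2$ be its largest and its smallest positive eigenvalue, and put $\chi=\sigma/\sigma_2$. Let $A=A_0\otimes I_n$ with $A_0^{\mathsf T}A_0=W$, and write $\bar W=A^{\mathsf T}A$. On the *chain*,
$$(Ay)_i=y_i-y_{i+1},\qquad 2\le\sigma\le4,\qquad \chi=\cot^2\frac{\pi}{2m}\le m^2.$$

Problem (1) is equivalent to minimizing $\frac1m\sum_if_i(y_i)$ over $y\in\mathcal Y^m$ subject to $Ay=0$. Its solution is $y^\star=(z^\star,\dots,z^\star)$.

A multiplier $\lambda$ determines the *prices* $u=-A^{\mathsf T}\lambda$, which sum to zero. Subsystem $i$ evaluates
$$\phi_i(u_i)=\max_{y_i\in\mathcal Y}\ \{u_i^{\mathsf T}y_i-f_i(y_i)\}.$$
Its *response* is the maximizer $y_i=\nabla\phi_i(u_i)$. The negative dual function and its gradient are
$$h(\lambda)=\frac1m\sum_i\phi_i(u_i),\qquad\nabla h(\lambda)=-Ay.$$

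We write $\Delta(\lambda)=h(\lambda)-\min h$ for the dual gap and $D(\lambda)$ for the distance from $\lambda$ to $\arg\min h$. We also use
$$\mathcal B(\lambda',\lambda)=h(\lambda')-h(\lambda)-\langle\nabla h(\lambda),\lambda'-\lambda\rangle .$$
The prices of one fixed minimizer of $h$ are denoted by $u^\star$.

## III. The Inexact Algorithm

**Algorithm 1** ([1]). Given $\lambda^{(0)}$, repeat for $k=0,1,\dots$:

1. Each subsystem computes its response $y_i^{(k)}$ to $u_i^{(k)}$.
2. It announces the distorted message $y_i^{(k)}+r_i^{(k)}$.
3. The multipliers become $\lambda^{(k+1)}=\lambda^{(k)}+\gamma_kA(y^{(k)}+r^{(k)})$.

In terms of prices, the update involves only neighbors:
$$u^{(k+1)}=u^{(k)}-\gamma_k\bar W\big(y^{(k)}+r^{(k)}\big).\tag{2}$$

The feasible point is $\tilde z^{(k)}=\frac1m\sum_iy_i^{(k)}\in\mathcal Y$. It satisfies $|\tilde z^{(k)}-z^\star|\le\|y^{(k)}-y^\star\|$. We abbreviate $T_k=\sum_{l<k}\gamma_l$, $\Delta_k=\Delta(\lambda^{(k)})$ and $D_k=D(\lambda^{(k)})$.

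The following two assumptions, taken from [1], hold throughout.

**Assumption 1 (Bounded errors).** $\|r^{(k)}\|_\infty\le\varepsilon$ for all $k$, where $\varepsilon>0$.

**Assumption 2 (Admissible stepsizes).** $0<\gamma_k\le\mu/\sigma$ for all $k$, and $T_k\to\infty$.

**Remark 1.** The gradient error has the special form $Ar^{(k)}$. The analysis in [1] retains only its norm, and any such analysis must lose a factor of order $m$.

To see this, take a chain of even length with $\mathcal Y=\mathbb R$. Let $f_i(y)=\mu y^2/2$ on the left half and $f_i(y)=Ly^2/2$ on the right half, and replace $Ar^{(k)}$ by $\varepsilon\mathbf 1$. The responses converge to a point with $y_{i+1}-y_i=\varepsilon$. Since the prices sum to zero, their mean is $\tilde z=-\frac{L-\mu}{L+\mu}\cdot\frac{m\varepsilon}4$.

## IV. Convergence Analysis

We consider two cases.

- **Case 1:** $\mathcal Y$ has finite diameter $R$ and contains a ball of radius $\rho>0$. Each $f_i$ is $G$-Lipschitz on $\mathcal Y$.
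- **Case 2:** $\mathcal Y=\mathbb R^n$ and each $\nabla f_i$ is $L$-Lipschitz. We put $\kappa=L/\mu$.

### A. Key Remarks and Related Results

The following facts are verified in Appendix A. The function $h$ is convex, attains its minimum, and has a $(\sigma/\mu)$-Lipschitz gradient. If $(u,y)$ and $(u',y')$ are the prices and responses of $\lambda$ and $\lambda'$, then
$$\mathcal B(\lambda',\lambda)\ge\frac\mu2\|y-y'\|^2,\qquad \Delta(\lambda)\ge\frac\mu2\|y-y^\star\|^2,\qquad D(\lambda)^2\le\frac{\|u-u^\star\|^2}{\sigma_2}.\tag{3}$$
In Case 1,
$$\rho\|u\|_1\le\Delta(\lambda)+GR,\qquad\Delta(0)\le GR,\qquad 2\mu\rho\le\mu R\le2G.\tag{4}$$
In Case 2,
$$\mathcal B(\lambda',\lambda)\ge\frac{\|u-u'\|^2}{2L},\qquad\Delta(\lambda)\ge\frac{\|u-u^\star\|^2}{2L}.\tag{5}$$

Both upper bounds rest on one estimate over a window of iterations.

**Lemma 1.** *Let $j<K$, $T=T_K-T_j$ and $\omega>0$. Suppose that*
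$$|\langle r^{(k)},u^{(k)}-u'\rangle|+\mu\varepsilon\|y^{(k)}-y'\|+\mu\varepsilon^2-\mathcal B(\lambda',\lambda^{(k)})\le\omega\tag{6}$$
*whenever $j\le k<K$ and $h(\lambda')\le h(\lambda^{(k)})$. Then*
$$\Delta_K\le\min\Big\{\Delta_j,\frac{D_j^2}{2T}\Big\}+\omega\Big(1+\ln_+\frac{\sigma\varepsilon^2T}{2\omega}\Big).\tag{7}$$

*Proof.* Define $h_\tau(\lambda)=\min_x\{h(x)+\|x-\lambda\|^2/(2\tau)\}$ for $\tau>0$, and $h_0=h$.

Fix $k$ in the window, drop its index, and write $\lambda^+=\lambda^{(k+1)}$. Put $\tau=T_K-T_k$ and $\vartheta=\gamma/\tau\in(0,1]$. Let $\lambda'$ attain $h_\tau(\lambda)$. Then $h(\lambda')\le h(\lambda)$ and $\lambda-\lambda'=-\tau Ay'$.

Since $\gamma\le\mu/\sigma$, the descent lemma gives
$$
\begin{aligned}
h(\lambda^+)-h(\lambda')&\le\langle\nabla h(\lambda),\lambda^+-\lambda'\rangle+\frac{\|\lambda^+-\lambda\|^2}{2\gamma}-\mathcal B(\lambda',\lambda)\\
&=\frac{\|\lambda-\lambda'\|^2-\|\lambda^+-\lambda'\|^2}{2\gamma}+\langle Ar,\lambda^+-\lambda'\rangle-\mathcal B(\lambda',\lambda).
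\end{aligned}
$$
Testing the envelope at $x=(1-\vartheta)\lambda'+\vartheta\lambda^+$ and using convexity gives
$$h_{\tau-\gamma}(\lambda^+)\le h(\lambda')+\vartheta\,[h(\lambda^+)-h(\lambda')]+\frac{1-\vartheta}{2\tau}\|\lambda^+-\lambda'\|^2.$$
This also holds for $\vartheta=1$. Combining the two inequalities, we obtain
$$h_{\tau-\gamma}(\lambda^+)\le h_\tau(\lambda)+\frac\gamma\tau X,\tag{8}$$
where
$$X=\langle Ar,\lambda^+-\lambda'\rangle-\mathcal B(\lambda',\lambda)-\frac{\|\lambda^+-\lambda'\|^2}{2\tau}.$$

We bound $X$ in two ways. Completing the square gives $X\le\tau\|Ar\|^2/2\le\tau\sigma\varepsilon^2/2$. For the second bound, note that
$$\lambda^+-\lambda'=(1-\vartheta)(\lambda-\lambda')+\gamma A(y-y'+r).$$
Since $\gamma\sigma\le\mu$, it follows that
$$\langle Ar,\lambda^+-\lambda'\rangle\le|\langle r,u-u'\rangle|+\mu\varepsilon(\|y-y'\|+\varepsilon).$$
Hence $X\le\omega$ by (6).

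The function $t\mapsto\min\{\omega/t,\sigma\varepsilon^2/2\}$ is nonincreasing. Summing (8) over the window therefore gives
$$h(\lambda^{(K)})\le h_T(\lambda^{(j)})+\int_0^T\min\Big\{\frac\omega t,\frac{\sigma\varepsilon^2}2\Big\}dt.$$
The integral is at most the last term of (7). To bound $h_T(\lambda^{(j)})$, test it at $\lambda^{(j)}$ and at the nearest minimizer of $h$. ∎

### B. Case 1: Constrained Problems

**Proposition 1.** *In Case 1, let $\Lambda=1+\ln(m\chi)$ and $E=\max\{\Delta_0,GR\}$. For every $k\ge1$,*
$$|\tilde z^{(k)}-z^\star|^2\le\|y^{(k)}-y^\star\|^2\le\frac{D_0^2}{\mu T_k}+\frac{48E\varepsilon\Lambda}{\mu\rho}.\tag{9}$$
*If $\lambda^{(0)}=0$, then $E=GR$. For every initial multiplier,*
$$\limsup_k|\tilde z^{(k)}-z^\star|\le\sqrt{\frac{48\,GR\,\varepsilon\Lambda}{\mu\rho}}.\tag{10}$$

*Proof.* If $\varepsilon\Lambda>\rho/24$, both bounds follow from $\|y^{(k)}-y^\star\|^2\le R^2\le2GR/\mu$. Assume therefore that $\varepsilon\Lambda\le\rho/24$, and put
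$$U=\frac{3E}\rho,\qquad T^*=\frac{mU}{\sigma_2\varepsilon}.$$
By (4), $\mu\varepsilon\le G\le U/6$. In particular, every stepsize is at most $T^*$.

We prove $\Delta_K\le2E$ by induction. It holds for $K=0$, so suppose that it holds at all $k<K$. For such $k$, and for $h(\lambda')\le h(\lambda^{(k)})$, (4) gives $\|u^{(k)}\|_1\le U$ and $\|u'\|_1\le U$. By (3), the left side of (6) is at most $2\varepsilon U+\frac32\mu\varepsilon^2$. We may therefore take $\omega=3\varepsilon U$. For any window with $T\le2T^*$, the last term of (7) is then at most $3\varepsilon U\Lambda$.

If $T_K<T^*$, take $j=0$ to get
$$\Delta_K\le\min\Big\{E,\frac{D_0^2}{2T_K}\Big\}+3\varepsilon U\Lambda\le2E.\tag{11}$$

Otherwise, choose $j$ with $T^*\le T_K-T_j\le2T^*$. Since $\|u^\star\|_1\le U/3$, (3) gives $D_j^2\le2mU^2/\sigma_2$. Hence
$$\Delta_K\le\varepsilon U+3\varepsilon U\Lambda\le\frac{12E\varepsilon\Lambda}\rho\le\frac E2.\tag{12}$$
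This completes the induction, and (9) follows from (3), (11) and (12).

By (12), we may restart the argument at a later iteration with $E$ at most $\max\{E/2,GR\}$. After finitely many restarts $E=GR$, which gives (10). ∎

Proposition 1 holds even when the multipliers diverge. The next lemma shows when that can happen.

**Lemma 2.** *In Case 1, the multipliers are bounded if $\varepsilon<\rho$. Conversely, suppose that $\mathcal Y$ is compact, that it contains no ball of radius $\varepsilon$, and that $m\ge n+1$. Then some constant admissible errors force $\|\lambda^{(k)}\|\to\infty$.*

*Proof.* By convexity and (4),
$$\langle-A(y+r),\lambda\rangle\ge h(\lambda)-h(0)+\langle r,u\rangle\ge(\rho-\varepsilon)\|u\|_1-2GR.$$
The component of $\lambda^{(k)}$ in $\ker A^{\mathsf T}$ is constant, so the right side is large whenever $\|\lambda^{(k)}\|$ is large. The directions $A(y+r)$ and the stepsizes are bounded. Hence $\|\lambda^{(k+1)}\|\le\|\lambda^{(k)}\|$ outside some ball, and the multipliers are bounded.

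For the converse, the sets $\mathcal Y+r$ with $|r|\le\varepsilon$ have no common point. By Helly's theorem, some $n+1$ of them have none. Assign these shifts as constant errors, and give the other subsystems zero error. The compact convex set $\{A(y+r):y\in\mathcal Y^m\}$ then excludes $0$, and it contains $(\lambda^{(k)}-\lambda^{(0)})/T_k$ for all $k\ge1$. ∎

**Remark 2.** If $\mathcal Y$ has empty interior, as the probability simplex does, the multipliers can diverge for every $\varepsilon>0$. However, the responses depend only on the price components parallel to the affine hull of $\mathcal Y$, and these components obey (2) with projected errors. Thus (10) remains true with $\rho$ the radius of a ball in $\mathcal Y$ relative to its affine hull.

### C. Case 2: Smooth Problems

**Proposition 2.** *In Case 2, for every $k\ge0$,*
$$\Delta_k\le4^{-\lfloor\sigma_2T_k/(5L)\rfloor}\Delta_0+4L\varepsilon^2(1+\ln\chi),\tag{13}$$
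$$|\tilde z^{(k)}-z^\star|\le\frac{\kappa-1}{\kappa+1}\|y^{(k)}-y^\star\|\le\frac{\kappa-1}{\kappa+1}\sqrt{\frac{2\Delta_k}\mu}.\tag{14}$$
*In particular,*
$$\limsup_k|\tilde z^{(k)}-z^\star|\le\varepsilon\,\frac{\kappa-1}{\sqrt\kappa}\sqrt{8(1+\ln\chi)}.$$

*Proof.* Write $\mathcal B=\mathcal B(\lambda',\lambda^{(k)})$. By (3), (5) and $\mu\le L$, the left side of (6) is at most
$$2\varepsilon\sqrt{2L\mathcal B}+L\varepsilon^2-\mathcal B\le3L\varepsilon^2.$$
Take $\omega=3L\varepsilon^2$ and put $\Omega=\omega(1+\ln\chi)$. By (3) and (5), we also have $D_j^2\le2L\Delta_j/\sigma_2$.

For a window with $T\le5L/\sigma_2$, Lemma 1 gives $\Delta_K\le\Delta_j+\Omega$. If in addition $T\ge4L/\sigma_2$, it gives $\Delta_K\le\Delta_j/4+\Omega$.

Every stepsize is at most $L/\sigma_2$. Going backward from $k$, we can therefore cut off windows with $T\in[4L/\sigma_2,5L/\sigma_2]$ until the remaining initial window is shorter than $4L/\sigma_2$. The number $q$ of full windows is at least $\lfloor\sigma_2T_k/(5L)\rfloor$. Thus
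$$\Delta_k\le4^{-q}\Delta_0+\Omega\sum_{l=0}^q4^{-l},$$
which proves (13).

The map $y\mapsto y-\frac2{L+\mu}\nabla f_i(y)$ is $\frac{\kappa-1}{\kappa+1}$-Lipschitz, by [11, Thm. 2.1.12]. We have $u_i^{(k)}=\nabla f_i(y_i^{(k)})$ and $u_i^\star=\nabla f_i(z^\star)$, and prices sum to zero. Therefore
$$\tilde z^{(k)}-z^\star=\frac1m\sum_i\Big[y_i^{(k)}-z^\star-\frac2{L+\mu}\big(u_i^{(k)}-u_i^\star\big)\Big].$$
Together with (3), this gives (14). ∎

## V. Worst-Case Instances

In this section the graph is the chain, $\lambda^{(0)}=0$, and $m\ge m_0$ for an absolute constant $m_0$.

**Proposition 3.** *Let $L>\mu$. There are $3\times3$ matrices $\mu I\preceq H_i\preceq LI$ such that the problem with $f_i(y)=\frac12y^{\mathsf T}H_iy$, $\mathcal Y=\mathbb R^3$ and $z^\star=0$ has the following property. For every $\varepsilon>0$ and all admissible stepsizes, there are admissible errors for which the first coordinate $\tilde x^{(k)}$ of $\tilde z^{(k)}$ satisfies*
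$$\limsup_k\tilde x^{(k)}\ge c\,\varepsilon\,\frac{\kappa-1}{\sqrt\kappa}\sqrt{\ln m}.$$
*Moreover, $r^{(0)}=0$, the first coordinate of every $r_i^{(k)}$ is zero, and*
$$\|r^{(k+1)}-r^{(k)}\|_\infty\le\frac{C\gamma_k\varepsilon}{Lm^{8/5}}.\tag{15}$$

*Proof.* See Appendix B. ∎

The Hessians in this construction vary along the chain on $J\asymp\ln m$ spatial scales. The errors excite these scales one after another, from the coarsest to the finest. Each scale shifts the feasible point by order $\varepsilon(\kappa-1)/\sqrt{\kappa J}$, and its effect persists while the finer scales are excited.

**Proposition 4.** *Let $0<\varepsilon\le cG/(\mu m\ln m)$, and let $\mathcal Y\subset\mathbb R^{11}$ be the ball of radius $G/(2\mu)$ about $0$. There are differentiable, $\mu$-strongly convex functions $f_i$, each $G$-Lipschitz on $\mathcal Y$, with the following property. For all admissible stepsizes, there are admissible errors for which*
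$$\limsup_k|\tilde z^{(k)}-z^\star|\ge c\sqrt{\frac{G\varepsilon\ln m}\mu}.$$

*Proof.* See Appendix C. ∎

Here eight extra coordinates act as an amplifier. Small errors slowly move their prices, and a nonlinear coupling turns those prices into much larger effective errors for the instance of Proposition 3.

**Corollary 1.** *Fix any admissible stepsize rule on a chain with $m\ge m_0$. Let $\mathcal E$ be the supremum of $\limsup_k|\tilde z^{(k)}-z^\star|$ over problems, initial multipliers and admissible errors. Up to absolute constants:*

1. *In Case 1, with $\mathcal Y$ ranging over balls, $n\ge11$ and $\varepsilon\le cG/(\mu m\ln m)$,*
$$\mathcal E\asymp\sqrt{G\varepsilon\ln m/\mu}.$$
2. *In Case 2, with $n\ge3$, any $\kappa\ge1$ and any $\varepsilon>0$,*
$$\mathcal E\asymp\varepsilon\,\frac{\kappa-1}{\sqrt\kappa}\sqrt{\ln m}.$$

*Proof.* Combine Propositions 1–4, using $\chi\le m^2$ and the fact that $R/\rho=2$ for a ball. In higher dimensions, give the additional coordinates the cost $\frac\mu2|\cdot|^2$ and zero errors. ∎

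## VI. Conclusion

The error floor of the feasible point in dual decomposition grows like $\sqrt{\ln m}$ on a chain, for both smooth and constrained problems. No admissible stepsize rule removes this growth. To keep a fixed accuracy in the smooth case, the message errors need to shrink only like $1/\sqrt{\ln m}$, whereas the earlier bound required $1/m$.

We have not optimized $c$ or $m_0$, and the lower bounds use designed error sequences rather than a particular quantizer. We have also not determined whether the factor $R/\rho$ in (10) is necessary, or the exact floor outside the ranges of Corollary 1.

## Appendix A: Properties of the Dual Function

The function $\phi_i$ is the conjugate of $f_i$ plus the indicator of $\mathcal Y$. Conjugation exchanges $\mu$-strong convexity and $(1/\mu)$-Lipschitz continuity of the gradient [12, Prop. 12.60]. Hence $\nabla\phi_i$ is $(1/\mu)$-Lipschitz, and $\nabla h$ is $(\sigma/\mu)$-Lipschitz. In Case 2, $\phi_i$ is also $(1/L)$-strongly convex.

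We have
$$\mathcal B(\lambda',\lambda)=\frac1m\sum_i\big[\phi_i(u_i')-\phi_i(u_i)-y_i^{\mathsf T}(u_i'-u_i)\big].$$
Each bracket is at least $\frac\mu2|y_i-y_i'|^2$ by [11, Thm. 2.1.5]. In Case 2 it is also at least $|u_i-u_i'|^2/(2L)$.

Optimality of $z^\star$ gives subgradients $g_i\in\partial f_i(z^\star)$ and a normal vector $\nu$ to $\mathcal Y$ at $z^\star$ with $\sum_ig_i+\nu=0$. The vectors $u_i^\star=g_i+\nu/m$ sum to zero, so $u^\star=-A^{\mathsf T}\lambda^\star$ for some $\lambda^\star$. The response to $u^\star$ is $y^\star$. Hence
$$\nabla h(\lambda^\star)=0,\qquad\min h=-\frac1m\sum_if_i(z^\star),\qquad\Delta(\lambda)=\mathcal B(\lambda,\lambda^\star).$$
Every point of $\lambda^\star+\ker A^{\mathsf T}$ minimizes $h$, and $\|A^{\mathsf T}x\|^2\ge\sigma_2\|x\|^2$ for $x\perp\ker A^{\mathsf T}$. This proves (3) and (5).

In Case 1, let $z_0$ be the center of the ball in $\mathcal Y$. Maximizing over that ball gives
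$$\phi_i(u_i)\ge u_i^{\mathsf T}z_0+\rho|u_i|-f_i(z^\star)-GR.$$
Averaging proves the first inequality of (4). The second follows from $\phi_i(0)\le-f_i(z^\star)+GR$. Finally, along a diameter of $\mathcal Y$ the slope of $f_i$ increases by at least $\mu R$ and stays in $[-G,G]$. Thus $\mu R\le2G$, and clearly $2\rho\le R$. ∎

## Appendix B: Proof of Proposition 3

Let $Q$ be a large even integer, to be fixed in Step 3. Until it is fixed, the constants $C$ do not depend on $Q$. Put
$$J=\big\lfloor\tfrac1{10}\log_Qm\big\rfloor\ge1,\qquad\ell_j=Q^{9J-j}\quad(0\le j\le J).$$
An *$\ell$-block* is a set $\{p\ell+1,\dots,(p+1)\ell\}$ contained in $\{1,\dots,m\}$, with $p$ an integer.

*Step 1: The objectives.* Define complex functions on the chain by
$$\xi_j(i)=(-1)^{\lfloor(i-1)/\ell_j\rfloor},\qquad s_j=\frac12\prod_{l=1}^j\Big(1+\frac{\mathrm i\,\xi_l}{\sqrt J}\Big),\qquad s=s_J,$$
where $\mathrm i^2=-1$. The quantity $|s_j|^2=\frac14(1+1/J)^j$ lies in $[\frac14,1]$ and does not depend on the node.

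The function $s_j$ is constant on each $\ell_j$-block, and it has mean $s_{j-1}$ on each $2\ell_j$-block. Since $2\ell_j$ divides $\ell_{j-1}$, downward induction shows that
$$s\text{ has mean }s_j\text{ on each }\ell_j\text{-block, and mean }s_{j-1}\text{ on each }2\ell_j\text{-block.}\tag{16}$$

Write points of $\mathbb R^3$ as $(x,v)\in\mathbb R\times\mathbb C$, and set
$$a=\frac{2L\mu}{L+\mu},\qquad b=\frac{L+\mu}2,\qquad\theta=\frac{L-\mu}{2L}\le\frac12.$$
Let $H_i$ be the matrix of the quadratic form
$$ax^2+2\theta\sqrt{ab}\,x\operatorname{Re}\big(\overline{s(i)}\,v\big)+b|v|^2.\tag{17}$$
We have $a,b\in[\mu,L]$ and
$$\theta^2ab\le\frac{\mu(L-\mu)^2}{2(L+\mu)}=(a-\mu)(b-\mu)\le(L-a)(L-b).$$
Hence $\mu I\preceq H_i\preceq LI$. The form (17) also lies between $\frac12$ and $\frac32$ times $ax^2+b|v|^2$.

Let $H=\operatorname{diag}(H_i)$ and $\langle w,w'\rangle_H=\langle w,Hw'\rangle$.

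*Step 2: Decomposition into scales.* Define the stacked vectors
$$w_j=\alpha_j\Big(\frac1{\sqrt a},-\frac{\theta s_j}{\sqrt b}\Big),\qquad\alpha_j=\frac1{1-\theta^2|s_j|^2}\in\Big[1,\frac43\Big].$$
Direct multiplication gives
$$Hw_j=\alpha_j\Big(\sqrt a\,\big(1-\theta^2\operatorname{Re}(\bar ss_j)\big),\ \theta\sqrt b\,(s-s_j)\Big).$$
In particular, $Hw_J=(\sqrt a,0)$ at every node. Therefore
$$\sqrt a\,\tilde x^{(k)}=\langle w_J,y^{(k)}\rangle_H.\tag{18}$$

Let $d_j=w_j-w_{j-1}=(x_j,v_j)$ for $1\le j\le J$. By (16), both $Hw_j$ and $Hw_{j-1}$ have mean $(\sqrt a,0)$ on each $2\ell_j$-block. Thus $Hd_j$ has mean zero on each such block. The components of $d_j$ are
$$\sqrt a\,x_j=\alpha_j-\alpha_{j-1}=\frac{\alpha_j\alpha_{j-1}\theta^2|s_{j-1}|^2}J,$$
$$\sqrt b\,v_j=-\theta s_{j-1}\Big(\alpha_j-\alpha_{j-1}+\frac{\mathrm i\,\alpha_j\xi_j}{\sqrt J}\Big).$$
Both $x_j$ and $|v_j|$ are independent of the node. With $\eta=\theta/\sqrt J$, we obtain
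$$\sqrt a\,|x_j|\le\eta,\qquad\frac\eta2\le\sqrt b\,|v_j|\le2\eta,\qquad\|d_j\|_H^2\ge\frac b2|v_j|^2\ge\frac{\eta^2}8.\tag{19}$$

*Step 3: Separation of time scales.* Let $M=H^{-1}\bar W$. This operator is self-adjoint for $\langle\cdot,\cdot\rangle_H$. It satisfies $\langle w,Mw\rangle_H=\|Aw\|^2$, so its spectrum lies in $[0,\sigma/\mu]$.

A *propagator of length $t$* is a product $P$ of factors $I-\gamma_kM$ whose stepsizes sum to $t$. It is self-adjoint, it fixes vectors that are constant along the chain, and it satisfies $0\preceq P\preceq e^{-tM}$ and $I-P\preceq tM$. Thus $P$ and $I-P$ are contractions, and
$$\|(I-P)w\|_H\le\sqrt t\,\|Aw\|,\qquad\|PH^{-1}A^{\mathsf T}\zeta\|_H\le\|\zeta\|/\sqrt t.\tag{20}$$
The second inequality is the adjoint of $\|APw\|\le\|w\|_H/\sqrt t$, which follows from $xe^{-2tx}\le1/t$.

Put $t_j=b\ell_j^2/Q\ge b$. We claim that, for suitable $Q$ and $m_0$,
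$$\|Pw_J-w_j\|_H\le\eta/12\quad\text{whenever }P\text{ has length }t\in[t_j,3t_j],\ 0\le j\le J.\tag{21}$$
Since $w_0$ is constant along the chain,
$$Pw_J-w_j=\sum_{l>j}Pd_l-\sum_{1\le l\le j}(I-P)d_l.$$

First let $l>j$. Fewer than $2\ell_l\le m^{9/10}$ nodes lie outside the $2\ell_l$-blocks, so the part of $d_l$ on those nodes has $H$-norm at most $C\eta m^{-1/20}$. The rest of $d_l$ equals $H^{-1}A^{\mathsf T}\zeta$, where $\zeta$ consists of the partial sums of $Hd_l$ within each block. By (19) and $L\le2b$, we have $\|\zeta\|\le C\ell_l\eta\sqrt b$. Hence (20) gives
$$\|Pd_l\|_H\le C\eta\big(Q^{j-l+1/2}+m^{-1/20}\big).$$

Next let $l\le j$. Put $q=\lceil\sqrt{t/b}\,\rceil$ and define the moving average
$$d'(i)=\frac1q\sum_{p=0}^{q-1}d_l(\min\{i+p,m\}).$$
The first component of $d_l$ is constant. The second has at most $m/\ell_l$ jumps, each of size at most $4\eta/\sqrt b$. Both $d_l-d'$ and $Ad'$ therefore have at most $qm/\ell_l$ nonzero entries, and
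$$\|d_l-d'\|_H^2\le\frac{C\eta^2q}{\ell_l},\qquad\|Ad'\|^2\le\frac{C\eta^2}{bq\ell_l}.$$
Using (20), we obtain
$$\|(I-P)d_l\|_H\le\|d_l-d'\|_H+\sqrt t\,\|Ad'\|\le C\eta\sqrt{q/\ell_l}\le C\eta\,Q^{-1/4}Q^{(l-j)/2}.$$

Summing over $l$ bounds the left side of (21) by $C\eta(Q^{-1/4}+Jm^{-1/20})$. Fix $Q$ large, and then $m_0$ large. This proves (21).

*Step 4: One pulse of errors.* Choose $K$ with $T_K>3t_0$, and put $\tau_k=T_K-T_k$. Let $\beta_j$ be the continuous function that equals $1$ on $(-\infty,2t_j]$, equals $0$ on $[3t_j,\infty)$, and is affine in between. Define
$$r^{(k)}=-\sum_{j=1}^J\big(\beta_{j-1}(\tau_k)-\beta_j(\tau_k)\big)e_j,\qquad e_j=\varepsilon\Big(0,\frac{v_j}{|v_j|}\Big).\tag{22}$$
The differences $\beta_{j-1}-\beta_j$ are nonnegative and sum to at most one, so these errors are admissible. They vanish when $\tau_k\ge3t_0$ and when $k\ge K$.

The intervals $[2t_j,3t_j]$ are disjoint, so $\|r^{(k+1)}-r^{(k)}\|_\infty\le2\varepsilon\gamma_k/t_J$. Since $t_J\ge Lm^{8/5}/(2Q^{17})$, this proves (15).

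For our quadratic objectives, (2) reads $y^{(k+1)}=y^{(k)}-\gamma_kM(y^{(k)}+r^{(k)})$, with $y^{(0)}=0$. Let $P_k=\prod_{l=k}^{K-1}(I-\gamma_lM)$, so that $P_K=I$. Summation by parts gives
$$y^{(K)}=-\sum_{k=0}^{K-1}(P_{k+1}-P_k)r^{(k)}=\sum_{j=1}^J(\bar P_j-\bar P_{j-1})e_j,$$
where
$$\bar P_j=\sum_{k=1}^K\big(\beta_j(\tau_k)-\beta_j(\tau_{k-1})\big)P_k.$$

Every stepsize is at most $b\le t_j$. Hence $\bar P_j$ is a convex combination of propagators with lengths in $[t_j,3t_j]$. By (19) and (21),
$$\|(\bar P_j-\bar P_{j-1})w_J-d_j\|_H\le\eta/6\le\tfrac12\|d_j\|_H.$$

The vector $e_j-\varepsilon d_j/|v_j|$ is constant along the chain, so $\bar P_j-\bar P_{j-1}$ annihilates it. Using (18), self-adjointness and (19), we find
$$
\begin{aligned}
\sqrt a\,\tilde x^{(K)}&=\sum_{j=1}^J\frac\varepsilon{|v_j|}\big\langle(\bar P_j-\bar P_{j-1})w_J,d_j\big\rangle_H\\
&\ge\sum_{j=1}^J\frac{\varepsilon\|d_j\|_H^2}{2|v_j|}\ \ge\ \frac{J\varepsilon\eta\sqrt b}8.
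\end{aligned}
$$
Since $\theta\sqrt{b/a}\ge(\kappa-1)/(4\sqrt\kappa)$, it follows that
$$\tilde x^{(K)}\ge\frac\varepsilon{32}\,\frac{\kappa-1}{\sqrt\kappa}\sqrt J.\tag{23}$$

*Step 5: Repetition.* Choose $0=K_0<K_1<\cdots$ so that the gaps $T_{K_p}-T_{K_{p-1}}$ exceed $3t_0$ and tend to infinity. Add the pulses (22) for $K=K_1,K_2,\dots$. The $p$th pulse vanishes outside $K_{p-1}<k<K_p$, so Assumption 1 and (15) still hold.

By Proposition 2, the trajectory is bounded. By (13) with $\varepsilon\downarrow0$, the contribution of the earlier pulses to $y^{(K_p)}$ tends to zero. By linearity, (23) therefore bounds $\limsup_k\tilde x^{(k)}$ from below. Finally, $J\ge c\ln m$. ∎

## Appendix C: Proof of Proposition 4

*Step 1: A slow reference trajectory.* Let $L\ge8\mu$ and $\varepsilon'>0$, both to be chosen in Step 4. Apply Proposition 3 with curvature bounds $4\mu$ and $L$, error level $\varepsilon'$, and the given stepsizes. Denote the resulting matrices, prices and errors by $H_i$, $u^{(k)}$ and $r^{(k)}$. Then
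$$\limsup_k\tilde x^{(k)}\ge c\,\varepsilon'\sqrt{(L/\mu)\ln m}.\tag{24}$$

Put $N=\sqrt{8m(1+\ln\chi)}$. Since $u^\star=0$ and $\Delta_0=0$, (5) and (13) give
$$\|u^{(k)}\|_\infty\le NL\varepsilon'.\tag{25}$$

For any sequence, write $\dot x^{(k)}=(x^{(k+1)}-x^{(k)})/\gamma_k$. We have $\dot u^{(0)}=0$ and
$$\dot u^{(k+1)}=\dot u^{(k)}-\gamma_k\bar W\big(H^{-1}\dot u^{(k)}+\dot r^{(k)}\big).$$
This is the same algorithm, driven by the errors $\dot r^{(k)}$. Thus (15) and the argument for (25) give
$$\|\dot r^{(k)}\|_\infty\le\frac{C\varepsilon'}{Lm^{8/5}},\qquad\|\dot u^{(k)}\|_\infty\le\frac{CN\varepsilon'}{m^{8/5}}.\tag{26}$$

*Step 2: The amplifier.* Set $S=16L\varepsilon'$, $V=NL\varepsilon'$ and $\delta=32L\varepsilon'^2$. For $w\in\mathbb R$ and $p=(p_1,p_2)\in\mathbb R^2$, define
$$\psi(w,p)=\delta\Big[\sin\frac{p_1}V\sin\frac wS+\sin\frac{p_2}V\Big(1-\cos\frac wS\Big)\Big].$$
Its gradient vanishes at the origin. In the variables $(w/S,p/V)$, its Hessian has norm at most $4\delta$.

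For $|e|\le\varepsilon'$, put
$$\Pi(w,e)=V\Big(\arcsin\frac{e\cos(w/S)}{2\varepsilon'},\ \arcsin\frac{e\sin(w/S)}{2\varepsilon'}\Big).$$
Since $\delta/S=2\varepsilon'$, we have
$$(\partial_w\psi)\big(w,\Pi(w,e)\big)=e.\tag{27}$$
Moreover, $|\Pi|\le V$, $|\partial_w\Pi|\le CV/S$ and $|\partial_e\Pi|\le CV/\varepsilon'$.

Write a price in $\mathbb R^{11}$ as $(u,p)$. Here $u=(u[1],u[2],u[3])$, and $p\in\mathbb R^8$ consists of four pairs $p[\nu,o]$, indexed by $\nu\in\{2,3\}$ and $o\in\{0,1\}$. Define
$$\Phi_i(u,p)=\frac12u^{\mathsf T}H_i^{-1}u+\frac{5\delta}{2V^2}|p|^2+\sum_{\nu=2,3}\psi\big(u[\nu],\,p[\nu,i\bmod2]\big).$$
The two $\psi$ terms use disjoint variables. We have $4\delta/S^2=1/(2L)$ and $\delta/V^2=32/(N^2L)$. Hence, for $m\ge m_0$,
$$\operatorname{diag}\Big(\frac{I_3}{2L},\frac{\delta I_8}{V^2}\Big)\preceq\nabla^2\Phi_i\preceq\frac{I_{11}}{2\mu},\qquad\nabla\Phi_i(0)=0.\tag{28}$$

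*Step 3: Exact simulation.* Suppose for now that the responses are $\nabla\Phi_i$. Define $\zeta_i^{(k)}\in\mathbb R^8$ by
$$\zeta_i^{(k)}[\nu,o]=\begin{cases}\Pi\big(u_i^{(k)}[\nu],r_i^{(k)}[\nu]\big)/\deg(i),&o=i\bmod2,\\0,&\text{otherwise,}\end{cases}$$
and let $p^{(k)}=(W\otimes I_8)\zeta^{(k)}$. Then $p^{(0)}=0$ and $\|p^{(k)}\|_\infty\le CV$.

Neighbors on the chain have opposite parity, so
$$p_i^{(k)}[\nu,i\bmod2]=\Pi\big(u_i^{(k)}[\nu],r_i^{(k)}[\nu]\big).$$
By (27), and because $r_i^{(k)}[1]=0$,
$$\nabla_u\Phi_i\big(u_i^{(k)},p_i^{(k)}\big)=H_i^{-1}u_i^{(k)}+r_i^{(k)}.\tag{29}$$

Transmit these three coordinates without error. In the other eight coordinates, transmit $-\dot\zeta_i^{(k)}$. By (2) and induction, the resulting prices are exactly $(u^{(k)},p^{(k)})$.

By (26), the error in each message is at most
$$|\dot\zeta_i^{(k)}|+\big|\nabla_p\Phi_i(u_i^{(k)},p_i^{(k)})\big|\le\frac{CN^2\varepsilon'}{m^{8/5}}+\frac{C\delta}V\le\frac{C_1\varepsilon'}N.$$
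The last inequality uses $N^3\le Cm^{8/5}$. By (25) and (28), all prices along this trajectory have norm at most $C_2V$, and all responses have norm at most $C_2V/\mu$. The constants $C_1$ and $C_2$ are absolute.

*Step 4: The objectives.* Choose
$$\varepsilon'=\frac{N\varepsilon}{C_1},\qquad L=\frac{C_1G}{4C_2N^2\varepsilon}.$$
The errors of Step 3 are then admissible, and $C_2V=G/4$. The assumed bound on $\varepsilon$ ensures that $L\ge8\mu$.

By (28), the conjugate $\Phi_i^*$ is finite, differentiable and $2\mu$-strongly convex. Put $F_i=\Phi_i^*-\frac\mu2|\cdot|^2$, and define
$$f_i(y)=\frac\mu2|y|^2+\min_x\Big\{F_i(x)+\frac G2|y-x|\Big\}.$$
The minimum is a convex, $(G/2)$-Lipschitz function of $y$. It is differentiable, because at each point a translate of $F_i$ touches it from above. Thus $f_i$ is differentiable, $\mu$-strongly convex, and $G$-Lipschitz on $\mathcal Y$. It does not depend on the stepsizes.

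Wherever $|\nabla F_i(y)|\le G/2$, the minimum is attained at $x=y$, and so $\nabla f_i(y)=\nabla\Phi_i^*(y)$. Every response $y$ in Step 3 has $|y|\le G/(4\mu)$, and its price $\nabla\Phi_i^*(y)$ has norm at most $G/4$. Such a point lies in $\mathcal Y$ and satisfies $|\nabla F_i(y)|\le G/2$. It is therefore also the response for the objective $f_i$ on $\mathcal Y$. Hence Step 3 describes a run of Algorithm 1 on this problem.

Finally, $\nabla f_i(0)=0$ for all $i$, so $z^\star=0$. By (29), the first coordinate of the feasible point equals that of the reference trajectory. Since $L\varepsilon'^2=G\varepsilon/(4C_1C_2)$, the claim follows from (24). ∎
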